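# A one-step proof for private linear programming without constraint violations

Claude

*Autonomous unpublished manuscript*

## Abstract

Muñoz, Syed, Vassilvitskii, and Vitercik gave a differentially private mechanism that solves a linear program with a private right-hand side, never violates a constraint, and stays close to an optimal solution. Their accuracy proof quotes a perturbation theorem of Li. We prove the whole guarantee directly, for arbitrary norms and with the same constant. The argument uses one separating hyperplane and one application of Farkas' lemma. It needs no optimal dual solution, auxiliary system, or path between the two programs. A short privacy proof completes the analysis and also removes a logarithmic factor from the later version of the result.

## 1 Introduction

The solution of a linear program (LP) can expose the data behind its constraints. Suppose, for example, that a fund invests the pooled deposits of its members. Its optimal portfolio reveals the total deposited. Ordinary noise would hide that total, but it could also lead the fund to spend money it does not have.

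Hsu et al. [7] solve LPs under differential privacy (DP) [4] while tolerating such violations. Muñoz et al. [11] rule them out for programs of the form

$$\max_{x\in\mathbb R^n}\{c^\top x : Ax\le b(D)\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $c$ are public and $D$ is a private database. Their mechanism lowers $b(D)$ to a random vector $\bar b(D)$ and solves the tightened LP. Their main theorem [11, Theorem 4.2] says that this LP is feasible and that the optimal solution moves by at most $\gamma(A)\|b(D)-\bar b(D)\|$, where $\gamma(A)$ is a condition number.

The difficult part is the distance bound, which they take from Li [8, Theorem 3.3]. The proofs of such bounds known to us have two stages. One first proves Hoffman's bound [6] on how far a *feasible* region can move, and then transfers it to *optimal* solutions through duality [2, 3, 10, 13]. This paper asks whether the transfer can be avoided.

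**Contributions.** We show that it can. Move the optimal solutions of the two LPs by opposite amounts. The sum of their objective values does not change, so if both points stay feasible, both stay optimal. With this observation, an argument of the same size as the proof of Hoffman's bound handles optimal solutions directly (Lemma 4.5). We also prove privacy in all dimensions at once, without a composition theorem. The mechanism is due to [11] and the perturbation inequality to [8]. Our contribution is the proof, whose antecedents are described in Section 5.

## 2 Differential privacy definition

Write $D\sim D'$ when two databases differ in a single record. A randomized map $M$ is $(\epsilon,\delta)$-DP if
$$\Pr[M(D)\in V]\le e^\epsilon\Pr[M(D')\in V]+\delta$$
for all $D\sim D'$ and all measurable $V$. By taking preimages, any fixed measurable function of $M(D)$ inherits this property.

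Throughout, $\epsilon>0$ and $\delta\in(0,1)$, and $\Delta>0$ satisfies $\|b(D)-b(D')\|_\infty\le\Delta$ whenever $D\sim D'$. The LP (1) is taken to have an optimal solution for every $D$.

## 3 Single-dimensional linear programs

The noise is easiest to describe for the LP $\max\{x:x\le b(D)\}$. Set
$$\lambda=\frac\epsilon\Delta,\qquad \kappa=\frac{\delta}{e^\epsilon-1},\qquad s=\frac\Delta\epsilon\ln\left(\frac{e^\epsilon-1}{2\delta}+1\right)\le\Delta+\frac\Delta\epsilon\ln\frac1\delta .$$
The mechanism releases $b(D)-\xi$, where $\xi$ has density
$$f(t)=\kappa\lambda\, e^{\lambda\min\{t,\,2s-t\}}\quad\text{on }[0,2s]$$
and $f=0$ elsewhere. The total mass is $2\kappa(e^{\lambda s}-1)=1$. Since $\min\{t,2s-t\}=s-|t-s|$, this is the truncated Laplace noise used in [11]. The output always lies in $[b(D)-2s,\,b(D)]$.

**Fact 3.1.** *If $|d|\le\Delta$, then $\Pr[\xi+d\notin[0,2s]]\le\delta|d|/\Delta$.*

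*Proof.* By the symmetry of $f$, the probability equals
$$\Pr[\xi<|d|]\le\int_0^{|d|}\kappa\lambda e^{\lambda t}\,dt=\kappa\big(e^{\lambda|d|}-1\big).$$
The last expression is convex in $|d|$, vanishes at $0$, and equals $\delta$ at $\Delta$. □

The privacy proof is the same for $m$ coordinates as for one, so we give it for vectors. Let $\tilde b(D)_i=b(D)_i-\xi_i$, where $\xi_1,\dots,\xi_m$ are independent with density $f$.

**Theorem 3.2.** *If $\|b(D)-b(D')\|_1\le k\Delta$ for all $D\sim D'$, then $\tilde b$ is $(k\epsilon,k\delta)$-DP. In particular, it is always $(m\epsilon,m\delta)$-DP.*

*Proof.* Fix $D\sim D'$ and let $d=b(D')-b(D)$. Let $B$ be the box supporting $\tilde b(D')$. Since $\ln f$ is $\lambda$-Lipschitz on $[0,2s]$, the density of $\tilde b(D)$ is at most $e^{\lambda\|d\|_1}\le e^{k\epsilon}$ times that of $\tilde b(D')$ everywhere on $B$. Moreover, $\tilde b(D)\notin B$ exactly when $\xi_i+d_i\notin[0,2s]$ for some $i$. By Fact 3.1, this has probability at most $\delta\|d\|_1/\Delta\le k\delta$. Splitting an event $V$ into $V\cap B$ and $V\setminus B$ finishes the proof. □

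The case $m=1$ is Theorem 3.2 of [11].

## 4 Multi-dimensional linear programs

Tightening several constraints can leave no feasible point. We use the same hypothesis as [11] to prevent this.

**Assumption 4.1.** *Some $x_0$ satisfies $Ax_0\le b(D)$ for every database $D$.*

Let $X(b)$ denote the set of optimal solutions of $\max\{c^\top x:Ax\le b\}$, and let $b_i^*=\inf_D b(D)_i$. The mechanism releases
$$x(D)\in X(\bar b(D)),\qquad\text{where }\ \bar b(D)_i=\max\{\tilde b(D)_i,\,b_i^*\}.\tag{2}$$
Ties are broken by any fixed measurable rule that sees only $\bar b(D)$. The output is then a fixed function of $\tilde b(D)$, so it has the privacy guarantee of Theorem 3.2.

Fix arbitrary norms $\|\cdot\|_\beta$ on $\mathbb R^m$ and $\|\cdot\|_\nu$ on $\mathbb R^n$, with dual norms $\|\cdot\|_{\beta^*}$ and $\|\cdot\|_{\nu^*}$. Let $a_1^\top,\dots,a_m^\top$ be the rows of $A$. Li's condition number is
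$$\gamma_{\beta,\nu}(A)=\sup\big\{\|u\|_{\beta^*}:\ \|A^\top u\|_{\nu^*}=1,\ \ (a_i)_{i:\,u_i\ne0}\text{ linearly independent}\big\},$$
with $\sup\emptyset=0$.

**Theorem 4.2** (Muñoz et al. [11]). *Under Assumption 4.1, the following hold with probability 1.*

1. *The LP in (2) is feasible and has an optimal solution, and $Ax(D)\le b(D)$.*
2. *Every point of either $X(b(D))$ or $X(\bar b(D))$ is within $\nu$-distance $\gamma_{\beta,\nu}(A)\|b(D)-\bar b(D)\|_\beta$ of a point of the other set. In particular,*
$$\|x^*-x(D)\|_\nu\le\gamma_{\beta,\nu}(A)\,\|b(D)-\bar b(D)\|_\beta\tag{3}$$
*for some optimal solution $x^*$ of (1), and for every such $x^*$ if either LP has a unique optimum.*

The statement in [11] writes $x(D)$ as *the* maximizer and does not discuss ties. Part 2 contains that statement and also covers ties. In their presence, (3) cannot be required of all $x^*$ at once (Proposition A.1).

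We use two textbook facts. The first comes from separating $x-C$ from the open ball of radius $\|x-y\|_\nu$ about the origin.

**Fact 4.3** (Separation; see [9, Chapter 5]). *Let $C\subseteq\mathbb R^n$ be closed and convex, let $x\notin C$, and let $y$ be a point of $C$ nearest to $x$ in $\|\cdot\|_\nu$. There is a vector $w$ with $\|w\|_{\nu^*}=1$ such that $w^\top(x-y)=\|x-y\|_\nu$ and $y$ maximizes $w^\top z$ over $z\in C$.*

**Fact 4.4** (Farkas' lemma in Carathéodory's form; see [13, Theorem 7.1]). *Given a vector $w$ and a finite list of vectors in $\mathbb R^n$, either $w$ is a nonnegative combination of linearly independent vectors from the list, or some $g$ satisfies $w^\top g>0$ and $v^\top g\le0$ for every $v$ in the list.*

The next lemma is the inequality that [11] imports.

**Lemma 4.5.** *Let $x\in X(b)$, suppose $X(b')\neq\emptyset$, and let $y$ be a point of $X(b')$ nearest to $x$ in $\|\cdot\|_\nu$. Then $\|x-y\|_\nu\le\gamma_{\beta,\nu}(A)\|b-b'\|_\beta$.*

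*Proof.* Assume $x\ne y$, and take $w$ from Fact 4.3 with $C=X(b')$. Let
$$I=\{i:a_i^\top x=b_i\},\qquad J=\{j:a_j^\top y=b'_j\}$$
index the tight constraints. Apply Fact 4.4 to $w$ and the list consisting of $-a_i$ for $i\in I$ and $a_j$ for $j\in J$.

Suppose it yields a vector $g$. For small $t>0$, the point $x-tg$ is feasible for $b$ and $y+tg$ is feasible for $b'$. Their objective values add up to the sum of the two optimal values, so both points are optimal. Thus $y+tg\in X(b')$ and $w^\top(y+tg)>w^\top y$, contradicting the choice of $w$.

Hence $w=A^\top u$, where the rows in the support of $u$ are linearly independent, and $u$ is negative only on $I$ and positive only on $J$. The slack vectors $b-Ax$ and $b'-Ay$ are nonnegative and vanish on $I$ and $J$ respectively, so $u^\top(b-Ax)\ge0\ge u^\top(b'-Ay)$. Therefore
$$\|x-y\|_\nu=u^\top A(x-y)\le u^\top(b-b')\le\gamma_{\beta,\nu}(A)\,\|b-b'\|_\beta.\qquad\square$$

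*Proof of Theorem 4.2.* Taking coordinatewise infima in Assumption 4.1 and using $\xi_i\ge0$ gives
$$Ax_0\le b^*\le\bar b(D)\le b(D).$$
So the tightened LP is feasible, and its feasible points satisfy the original constraints. It is bounded above by the optimum of (1), and therefore has an optimal solution. For part 2, apply Lemma 4.5 to $b(D)$ and $\bar b(D)$ in both orders. □

The objective bounds of [11] follow. Each coordinate of $b(D)-\bar b(D)$ lies in $[0,2s]$, and all optimal solutions of (1) have the same value. Taking $\beta$ to be an $\ell_p$-norm in (3), we get for every optimal $x^*$ that
$$0\le c^\top x^*-c^\top x(D)\le 2s\,m^{1/p}\,\|c\|_{\nu^*}\,\gamma_{p,\nu}(A).$$
For $p=\infty$ and $\nu=2$, the right side is at most $2\|c\|_2\,\gamma_{\infty,2}(A)\,\Delta\left(1+\frac1\epsilon\ln\frac1\delta\right)$.

The later version of the paper [12] allows Lipschitz objectives and measures sensitivity in $\ell_1$. Our argument covers that setting too, with narrower noise (Proposition A.2).

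## 5 Comparison with earlier proofs

The shortest earlier route to Lemma 4.5 that we know is that of Cook, Gerards, Schrijver, and Tardos [3], presented in [13, Theorem 10.5]. It is stated for $\ell_\infty$ with a coarser constant, although it can be adapted to give $\gamma$. It proceeds as follows.

1. Prove the case $c=0$, a form of Hoffman's bound, from Farkas' lemma.
2. Use duality to express $c$ through the constraints tight at $x$.
3. Build an enlarged system by adding reversed copies of those constraints, with right-hand sides taken from an optimum of the second LP.
4. Check that $x$ nearly satisfies this system and that all its solutions are optimal, and apply step 1 to it.

Another route cuts the segment from $b$ to $b'$ into pieces on which one set of constraints certifies optimality, and then sums bounds over the pieces. Mangasarian and Shiau [10] argue this way, as do Camacho et al. [2], who obtain the exact Lipschitz constant for a fixed $c$.

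Our proof consists of step 1 alone, run with the additional vectors $-a_i$. The sentence about the sum of the objective values replaces steps 2–4. Step 1 must be covered by any proof of the lemma, since it is the special case $c=0$.

The ingredients are classical. Taking a nearest point and expanding a normal vector in tight rows is the familiar approach to Hoffman's bound [6]. Moving two optimal solutions in opposite directions is borrowed from a different theorem of Cook et al. [3], on the distance between integer and fractional optima. We have not found the two combined as in Lemma 4.5.

For privacy, Geng et al. [5] analyzed the same one-dimensional noise. The split into a density ratio and an exceptional event is standard and also appears in [11]. We add the convexity step in Fact 3.1, which charges each coordinate in proportion to its shift.

## 6 Conclusion

The guarantee of Muñoz et al. follows from one integral, one separating hyperplane, and one use of Farkas' lemma. The proof makes no assumption of full rank, bounded feasible regions, or nondegeneracy. It does rely on the two LPs sharing $A$ and $c$. It would be interesting to find an equally short analysis when these are private as well, as in Benvenuti et al. [1].

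## A Omitted proofs from Section 4 about ties and Lipschitz objectives

Neither result below is used in the proof of Theorem 4.2.

**Proposition A.1.** *There is an instance satisfying Assumption 4.1 in which, however $x(D)$ is chosen, some optimal $x^*$ violates (3).*

*Proof.* Take $\Delta=1$ and $M>2s$. Maximize $x_1$ subject to $x_1\le|D|$, $x_2\le M$, and $-x_2\le M$. The origin is always feasible. Independent sets of rows are orthonormal, so $\gamma_{2,2}(A)=1$. The last two coordinates of $\bar b(D)$ equal $M$, so for Euclidean norms the right side of (3) is at most $2s$. Both points $(|D|,\pm M)$ are optimal, and one of them is at distance at least $M$ from $x(D)$. □

Following [12], define $\alpha_{p,q}(A)$ in the same way as $\gamma_{p,q}(A)$, but with the supremum restricted to $u\ge0$.

**Proposition A.2.** *In (1) and (2), replace $c^\top x$ by a function $h$ that is $L$-Lipschitz in $\ell_q$ and attains the relevant maxima. Suppose Assumption 4.1 holds and $\|b(D)-b(D')\|_1\le\Delta$ for all $D\sim D'$. Then the mechanism is $(\epsilon,\delta)$-DP. With probability 1, it satisfies the constraints and, for every optimal $x^*$,*
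$$h(x^*)-h(x(D))\le 2sL\,\inf_{p\ge1}\big\{m^{1/p}\alpha_{p,q}(A)\big\}.$$

*Proof.* Privacy is Theorem 3.2 with $k=1$, and the feasibility argument is unchanged.

Run the proof of Lemma 4.5 with $c=0$, $x=x^*$, $b=b(D)$, and $b'=\bar b(D)$. Every feasible point is now optimal, so the contradiction needs only the feasibility of $y+tg$. We may therefore omit the vectors $-a_i$ from the list, which gives $u\ge0$. Hence $Ay\le\bar b(D)$ and $\|x^*-y\|_q\le 2s\,m^{1/p}\alpha_{p,q}(A)$. Finally, $h(x(D))\ge h(y)\ge h(x^*)-L\|x^*-y\|_q$. □

The upper bound in [12] has $\frac\Delta\epsilon\ln\big(\frac{m(e^\epsilon-1)}{\delta}+1\big)$ in place of $s$. That paper also proves a lower bound of $\frac s4\inf_{p\ge1}\{m^{1/p}\alpha_{p,1}(A)\}$ on the expected loss of any $(\epsilon,\delta)$-DP mechanism that always satisfies the constraints. The lower bound holds for $\delta\le\frac12$, on instances with positive diagonal $A$ and $h(x)=\sum_i x_i$. Every right-hand side is feasible for such $A$, so Proposition A.2 applies without Assumption 4.1. On these instances, the gap between the two bounds falls from $O(\ln m)$ to a factor of $8$.
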